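# Folding Can Stabilize a Half-Turn Attitude Error: Exact Inertia Thresholds and the Limits of Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric attitude controller with distinct weights has three spurious equilibria, each at a 180° error. For every constant inertia they have one, two and three unstable directions, respectively. We determine when instantaneous configuration switching can make them exponentially stable, assuming fixed gains and an exactly known model. For the third equilibrium this is impossible. For each of the other two we find, in closed form, the exact threshold on the largest moment of inertia above which some finite family of physically consistent inertia tensors achieves it. We then impose a dwell time. For every fixed finite family, slow enough switching keeps the first equilibrium from attracting a set of positive measure. The second behaves differently. For all gains and distinct weights there are six physically consistent tensors such that, for every dwell time, some periodic signal respecting it makes this equilibrium exponentially stable. The constructions are worst cases and may use very slender configurations.

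## I. Introduction

Foldable quadrotors (FQrs) change shape in flight to pass through narrow openings [1]. Each change alters the inertia tensor. Patnaik and Zhang [2] therefore treat the attitude loop as a switched system and give dwell-time conditions for tracking on a sublevel set of the attitude error. They leave stability on all of $\mathsf{SO}(3)$ to future work.

Continuous feedback cannot give global stability on $\mathsf{SO}(3)$ [3], so the natural goal for such an extension is almost global stability. A single rigid body has this property, because its spurious equilibria are saddles [4], [5]. By the Kelvin–Tait–Chetaev theorem [6], the number of unstable directions at each saddle does not depend on the inertia. One might thus expect the saddles to survive folding, at least when folding is slow.

Earlier work does not decide this. Karabacak, Kıvılcım and Wisniewski [7] obtain almost global stability under a dwell time when compatible Lyapunov densities exist. Della Rossa and Tanwani [8] give globally stable modes for which no dwell time ensures uniform global stability. Pendulums of variable length can be chaotic [9]. Unstable systems can also be stabilized by vibration [10], or by switching with bounded residence times [11]. Our setting is more constrained, since stiffness and damping are fixed, only a positive definite inertia varies, and residence times may be arbitrarily long.

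We treat three cases, and to our knowledge the answer in each is new:

1. Under arbitrary switching, we find the exact inertia bound at which each spurious equilibrium can become attracting (Proposition 3).
2. Under slow switching in a fixed finite family, the saddle with one unstable direction cannot become attracting (Proposition 5).
3. The saddle with two unstable directions can, for one fixed family and every dwell time (Proposition 7).

Hence, for general inertia families, no dwell-time formula extends the known-model result of [2] to almost global stability.

Two tools are borrowed. The indefinite quadratic form in Proposition 3 is of the kind used in dominance theory [12]. The last step of Proposition 7 mixes Lyapunov exponents in the manner of Mañé, Bochi and Viana [13], as applied to lower spectral radii by Bochi and Morris [14]. Those works perturb the matrices, whereas here only the switching signal may be chosen.

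Section II states the problem and Section III linearizes it. Section IV analyzes the three cases, Section V discusses the results, and Section VI concludes. Two lemmas are proved in the Appendix.

## II. Problem Statement

An FQr with configurations $p\in\mathcal P=\{1,\dots,m\}$ obeys
$$\dot R=R\hat\Omega,\qquad H_\sigma\dot\Omega+\Omega\times H_\sigma\Omega=u. \tag{1}$$
Each $H_p$ is symmetric positive definite, and $\hat a b=a\times b$. The signal $\sigma:[0,\infty)\to\mathcal P$ is piecewise constant, with finitely many switches in bounded time. As in [2], $(R,\Omega)$ is continuous at switches. Remark 11 covers folds that conserve angular momentum.

A signal has *dwell time* $\tau$ if each interval of constancy has length at least $\tau$. An inertia tensor is *physically consistent* if its principal moments are positive and satisfy the strict triangle inequalities.

Fix gains $k_R,k_\Omega>0$ and weights $G=\operatorname{diag}(g_1,g_2,g_3)$ with $0<g_1<g_2<g_3$. For a smooth reference $\dot R_d=R_d\hat\Omega_d$, put
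$$Q=R_d^TR,\qquad e_R=\tfrac12(GQ-Q^TG)^\vee,\qquad e_\Omega=\Omega-Q^T\Omega_d .$$
The known-model controller of [2] is
$$u=-k_Re_R-k_\Omega e_\Omega+\Omega\times H_\sigma\Omega+H_\sigma\big(Q^T\dot\Omega_d-\hat\Omega Q^T\Omega_d\big).$$
For every reference it gives
$$\dot Q=Q\hat e_\Omega,\qquad H_\sigma\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega. \tag{2}$$

The equilibria of (2) have $e_\Omega=0$, with $Q$ equal to $I$ or to one of the *half-turns*
$$Q_1=\operatorname{diag}(-1,-1,1),\quad Q_2=\operatorname{diag}(-1,1,-1),\quad Q_3=\operatorname{diag}(1,-1,-1).$$
For a given signal, we call $Q_\nu$ a *trap* if $(Q_\nu,0)$ is locally exponentially stable. We call it *negligible* if the initial states whose solutions converge to it form a set of measure zero.

## III. Error Dynamics at the Half-Turns

Dividing $H_p$ and $k_R$ by $k_\Omega$, we take $k_\Omega=1$ in all proofs. With $Q=Q_\nu\exp\hat x$, the linearization of (2) is
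$$H_\sigma\ddot x+\dot x+Kx=0,\qquad K=\tfrac{k_R}{2}\big(\operatorname{tr}[GQ_\nu]I-GQ_\nu\big). \tag{3}$$
Here $K=\operatorname{diag}(k_1,k_2,k_3)$, with
$$
\frac{2}{k_R}(k_1,k_2,k_3)=
\begin{cases}
(g_3-g_2,\ g_3-g_1,\ -g_1-g_2), & \nu=1,\\
(g_2-g_3,\ -g_1-g_3,\ g_2-g_1), & \nu=2,\\
(-g_2-g_3,\ g_1-g_3,\ g_1-g_2), & \nu=3.
\end{cases}\tag{4}
$$
Thus $K$ is invertible and has $\nu$ negative entries.

Write (3) as $\dot\zeta=A(H_\sigma)\zeta$ with $\zeta=(x,\dot x)$, and put $A_p=A(H_p)$. We also use the coordinates $y=Kx$ and $f=Kx+\dot x$, in which
$$\dot y=K(f-y),\qquad \dot f=K(f-y)-H_\sigma^{-1}f. \tag{5}$$

*Lemma 1 (classical, cf. [6]).* The matrix $A(H)$ has exactly $\nu$ eigenvalues in the closed right half-plane. They are real, positive and semisimple. Such an eigenvalue $\lambda$ has right and left eigenvectors
$$w=(v,\lambda v),\qquad \ell(x,\dot x)=v^T\big[(I+\lambda H)x+H\dot x\big],$$
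where $(\lambda^2H+\lambda I+K)v=0$. Moreover, $\ell w>0$.

*Proof.* Every eigenvalue solves $(v^*Hv)\lambda^2+|v|^2\lambda+v^*Kv=0$ for some $v\neq0$. Nonreal eigenvalues therefore have negative real part, and zero is excluded because $K$ is invertible. The count follows by deforming $H$ to $I$. The eigenvector formulas are checked by substitution. Finally, $\ell w=v^T(I+2\lambda H)v>0$ excludes Jordan chains. ∎

*Lemma 2.* Let $B$ be a closed coordinate ball about $(Q_\nu,0)$. Suppose there are times $t_j\to\infty$ and vectors $b_j\ne0$ with the following property: no two distinct solutions that stay in $B$ for $t\ge t_j$ differ at $t_j$ by a multiple of $b_j$. Then $Q_\nu$ is negligible.

*Proof.* The states at time $t_j$ whose solutions stay in $B$ form a closed set. It meets each line parallel to $b_j$ at most once, so it is null by Fubini's theorem. The solution map from time $0$ to $t_j$ is a diffeomorphism. Take the union of the preimages over $j$. ∎

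When applying Lemma 2, we use that the difference $\delta$ of two solutions in $B$ satisfies
$$\dot\delta=(A_\sigma+\mathcal E(t))\delta,\qquad \|\mathcal E(t)\|\le\varepsilon, \tag{6}$$
where $\varepsilon\to0$ as $B$ shrinks.

## IV. Stability Analysis

### A. Case with arbitrary switching

Define $\Lambda_3^*=\infty$ and
$$\Lambda_1^*=\frac{2k_\Omega^2}{k_R}\,\frac{g_2+g_3}{(g_3-g_1)^2},$$
$$\Lambda_2^*=\frac{2k_\Omega^2}{k_R}\max\left\{\frac{g_3-g_1}{(g_2-g_1)^2},\ \min\left\{\frac{g_2+g_3}{(g_2-g_1)^2},\ \frac{g_1+g_2}{(g_3-g_2)^2}\right\}\right\}.$$

*Proposition 3.* Let $\nu\in\{1,2,3\}$.

(a) If all principal moments of a finite family are less than $\Lambda_\nu^*$, then $Q_\nu$ is negligible for every switching signal. In particular, $Q_3$ is always negligible.

(b) If $\Lambda>\Lambda_\nu^*$, there are finitely many physically consistent tensors $H_p\preceq\Lambda I$ and a periodic signal for which $Q_\nu$ is a trap.

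*Proof.* Given $\Lambda>0$, put $s=1/\Lambda$. For $k_i<0$, let $\rho_i$ be the positive root of $\Lambda\rho^2+\rho=|k_i|$. For $\nu\le2$, let $k_j>0$ be the largest entry of $K$. Substitution into this quadratic gives
$$k_j-s>\rho_i\iff\Lambda>\frac{k_j+|k_i|}{k_j^2}. \tag{7}$$
For $\nu=2$ we have $|k_1|<|k_2|$, hence $\rho_1<\rho_2$, and
$$|k_1|>\rho_2\iff\Lambda>\frac{|k_2|-|k_1|}{k_1^2}. \tag{8}$$
Both equivalences also hold with the inequalities reversed. By (4), their right-hand sides are the fractions that define $\Lambda_1^*$ and $\Lambda_2^*$.

*1) Below the threshold.* Choose a finite $\Lambda<\Lambda_\nu^*$ with all $H_p\preceq\Lambda I$. By (7) and (8), we can choose $\gamma\ge0$ as follows:

- for $\nu=1$, with $k_j-s<\gamma<\rho_3$;
- for $\nu=2$, with either $k_j-s<\gamma<\rho_1$ or $\max\{k_j-s,|k_1|\}<\gamma<\rho_2$;
- for $\nu=3$, $\gamma=0$.

Set $a_i=1$ if $k_i<0$ and $\gamma<\rho_i$, and $a_i=-1$ otherwise. At least one $a_i$ equals $1$. Consider
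$$\mathcal V=\tfrac12\sum_i a_iy_i^2-\tfrac12|f|^2 .$$
Since $H_p^{-1}\succeq sI$, along (5) we have
$$\dot{\mathcal V}-2\gamma\mathcal V\ \ge\ \sum_i\Big[(s+\gamma-k_i)f_i^2+(1+a_i)k_if_iy_i-a_i(k_i+\gamma)y_i^2\Big].$$

If $a_i=-1$, the cross term vanishes and both remaining coefficients are positive. If $a_i=1$, the bracket has positive leading coefficient and determinant $s(|k_i|-\gamma)-\gamma^2$, which is positive because $\gamma<\rho_i$. The sum is therefore positive definite.

For small $B$, (6) now gives $\dot{\mathcal V}(\delta)\ge2\gamma\mathcal V(\delta)+c|\delta|^2$ with $c>0$. A difference with $\mathcal V(\delta)>0$ would grow without bound. Lemma 2 applies with any vector on which $\mathcal V>0$, which proves (a).

*2) Short folds.* Now let $\Lambda>\Lambda_\nu^*$, and use the coordinates $(y,f)$. Let $\mathcal M$ be the closure of the set of finite products of matrices $e^{tA(H)}$, with $t>0$ and $H\preceq\Lambda I$ physically consistent. It is a semigroup containing $I$. We will show that $0\in\mathcal M$.

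For a unit vector $r$ and $0<h\le\Lambda$, the tensor $H=\Lambda(I-rr^T)+h\,rr^T$ is admissible. As $h\to0$, we have $hA(H)\to\operatorname{diag}(0,-rr^T)$. Hence
$$\operatorname{diag}(I,\ I-c\,rr^T)\in\mathcal M,\qquad 0\le c\le1 .$$

As with a stack of polarizers, $n$ successive projections turn a given vector through an angle $\theta$ and multiply its length by $\cos^n(\theta/n)\to1$. These products are contractions, so they have a convergent subsequence. One more factor shortens the vector. Therefore
$$|f'|\le|f|\ \Longrightarrow\ \text{some element of $\mathcal M$ maps $(y,f)$ to $(y,f')$.} \tag{9}$$

Let $A=A(\Lambda I)$. Fix a small $t>0$, and let $[C\ \ D]$ be the upper block row of $e^{tA}$. The block $D=tK+O(t^2)$ is invertible. Define the open cone
$$\mathcal C=\{(y,f):|f|>\|D^{-1}C\|\,|y|\}.$$
Each state in $\mathcal C$ is mapped to zero by some element of $\mathcal M$. Indeed, (9) replaces $f$ by $-D^{-1}Cy$, then $e^{tA}$ makes $y=0$, and (9) makes $f=0$.

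*3) Every nonzero state reaches $\mathcal C$.* Let $\mathcal N$ be the set of states that no element of $\mathcal M$ maps into $\mathcal C$. It is closed, and invariant under $\mathcal M$ and under real scaling.

By (9), $\mathcal N$ is also invariant under the reflection $F_i$ that changes the sign of $f_i$. By the Lie product formula, it is forward invariant under the flow of $\bar A_i=\frac12(A+F_iAF_i)$. This flow agrees with that of $A$ on the other two axes. On axis $i$ it reads
$$\dot y_i=-k_iy_i,\qquad \dot f_i=(k_i-s)f_i . \tag{10}$$

Let $Y$ be the sum of the $(y_i,f_i)$-planes over those axes for which $k_i>0$ or $\rho_i<k_j-s$. By (7), $k_j-s>0$. It is the simple dominant eigenvalue of $\bar A_j$ on $Y$, with eigenvector $(0,e_j)\in\mathcal C$ and left eigenvector $f_j$.

Thus $f_j=0$ on $\mathcal N\cap Y$. By (9), $f$ can be turned onto $e_j$, so $f=0$ on $\mathcal N\cap Y$. Invariance under $e^{tA}$ then gives $0=\dot f=-Ky$. Hence $\mathcal N\cap Y=\{0\}$.

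If $Y\ne\mathbb R^6$, then (7) and (8) force $\nu=2$, $Y=\{y_2=f_2=0\}$ and $|k_1|>\rho_2$. In this case $|k_1|$ is the simple dominant eigenvalue of $\bar A_1$, with eigenvector $(e_1,0)\in Y$ and left eigenvector $y_1$. This eigenvector is not in the closed cone $\mathcal N$, so $y_1=0$ on $\mathcal N$. Invariance under $e^{tA}$ gives $f_1=0$ on $\mathcal N$. As before, (9) then gives $f=0$, and $y=0$ follows. So $\mathcal N=\{0\}$ in all cases.

*4) One signal for all states.* Choose $M\in\mathcal M$ of least rank. If $M\neq0$, Steps 2 and 3 give $M'\in\mathcal M$ that annihilates a nonzero vector in the range of $M$. Then $M'M$ has smaller rank, a contradiction.

Hence $0\in\mathcal M$, and some finite product has norm less than one. Repeat its schedule periodically. That product is the derivative at $(Q_\nu,0)$ of the period map of (2), so $Q_\nu$ is a trap. ∎

*Remark 4.* We always have $\Lambda_1^*<\Lambda_2^*$. The second fraction in $\Lambda_2^*$ clearly exceeds the fraction in $\Lambda_1^*$. So does the larger of the first and third, because their numerators sum to $g_2+g_3$ and their denominators sum to less than $(g_3-g_1)^2$.

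### B. Case with slow switching and one unstable direction

*Proposition 5.* For every finite family of inertia tensors there is $\tau>0$ such that $Q_1$ is negligible for every signal with dwell time $\tau$.

*Proof.* Let $\lambda_p,v_p,w_p,\ell_p$ be the data of Lemma 1 for mode $p$. Using $H_qv_q=-\lambda_q^{-2}(K+\lambda_qI)v_q$, we obtain
$$\ell_qw_p=-\frac{\lambda_p+\lambda_q}{\lambda_q^2}\,v_q^TK'v_p,\qquad K'=K+\frac{\lambda_p\lambda_q}{\lambda_p+\lambda_q}I .$$
Now $v_p^TK'v_p<v_p^T(K+\lambda_pI)v_p<0$, and likewise for $v_q$. If $v_q^TK'v_p=0$, these vectors would span a plane on which $K'$ is negative definite. But $K'$ has at most one negative eigenvalue. Hence
$$\ell_qw_p\ne0\quad\text{for all }p,q. \tag{11}$$

The rest is a standard cone argument. In mode $p$, write $\delta=\alpha w_p+\delta^s$ with $\ell_p\delta^s=0$. Put $\varrho=|\delta^s|_p/|\alpha|$, where $|\cdot|_p$ is a quadratic Lyapunov norm on the stable subspace. By (11), there are $0<\varrho_0<\varrho_1$ and $c>0$ with the following property. If $\varrho\le\varrho_0$ before a switch, then $\varrho\le\varrho_1$ after it, and $|\alpha|$ is multiplied by at least $c$.

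Between switches, (6) gives, for a fixed constant $c'$,
$$\tfrac{d}{dt}\log|\alpha|\ge\lambda_p-c'\varepsilon(1+\varrho),\qquad \dot\varrho\le-\lambda_p\varrho+c'\varepsilon(1+\varrho)^2 .$$
Take $\varepsilon$ small and $\tau$ large. Then any interval of length at least $\tau$ that starts with $\varrho\le\varrho_1$ ends with $\varrho\le\varrho_0$, and it multiplies $|\alpha|$ by at least $2/c$.

A nonzero difference parallel to $w_p$ at the start of an interval in mode $p$ therefore grows without bound. Apply Lemma 2 at the switching times, adding fictitious switches if there are only finitely many. ∎

*Remark 6.* The same cone argument works at $Q_2$ if every unstable subspace meets every stable subspace only at zero. With one unstable direction this is automatic, by (11). With two it can fail, as we show next.

### C. Case with slow switching and two unstable directions

*Proposition 7.* For all $k_R,k_\Omega>0$ and $0<g_1<g_2<g_3$, there are six physically consistent tensors with the following property. For every $\tau>0$, some periodic signal with dwell time $\tau$ makes $Q_2$ a trap.

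The tensors do not depend on $\tau$. Throughout this subsection, $k_2<k_1<0<k_3$.

*1) The individual subsystems.* Let $\Sigma=\operatorname{diag}(1,1,-1)$, acting on both $x$ and $\dot x$. The next lemma gives a configuration whose unstable subspace meets the stable subspace of its mirror image.

*Lemma 8.* There is a physically consistent $H_1$ with the following properties.

(i) The spectrum of $A_1$ consists of $\mu_1>\mu_2>0$, a nonreal pair $\mu_3,\bar\mu_3$, and two distinct real eigenvalues below $\operatorname{Re}\mu_3<0$.

(ii) Let $u_i$ be an eigenvector for $\mu_i$, and let $\Pi$ be the spectral projector onto $\operatorname{span}(u_1,u_2)$. Define $\omega(\zeta\wedge\zeta')=\det[\Pi\Sigma\zeta,\ \Pi\Sigma\zeta']$, computed in the basis $u_1,u_2$. Then
$$\omega(u_1\wedge u_2)=0,\qquad \omega(u_1\wedge u_3)\neq0. \tag{12}$$

*Proof.* See Appendix A. ∎

The other five tensors are
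$$H_2=\Sigma H_1\Sigma,\quad H_3=hI,\quad H_4=\operatorname{diag}(h,h',h'),\quad H_{5,6}=I\pm\tfrac14(e_1e_2^T+e_2e_1^T).$$

As $h\to0$, three eigenvalues of $A_3$ stay bounded and three tend to $-\infty$. Fix $h$ so that the four largest real parts have a negative sum. Since $|k_2|>|k_1|$, the dominant eigenvalue of $A_3$ is simple and belongs to axis 2.

Next fix $h'>h$ so large that the dominant eigenvalue of $A_4$ is simple and belongs to axis 1. All six tensors are physically consistent.

*2) The switched system.* Fix $\tau>0$. A *word* is a product $W=e^{t_nA_{p_n}}\cdots e^{t_1A_{p_1}}$ with all $t_i\ge\tau$, taken together with its schedule. Its duration is $T(W)=\sum t_i$. Words act in the usual way on the exterior powers $\wedge^k\mathbb R^6$.

*Lemma 9.* No nonzero polynomial in the matrix entries vanishes on all words. Consequently, for a nonzero $\xi\in\wedge^k\mathbb R^6$ and a nonzero linear functional $\eta$ on that space, some word satisfies $\eta W\xi\ne0$.

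*Proof.* See Appendix B. ∎

The main step is that the same pairing can also be made to vanish.

*Lemma 10.* There is $T_0<\infty$ such that, for $k=1,2,3$ and all nonzero $\xi,\eta$ as above, some word $X$ satisfies $T(X)\le T_0$ and $\eta X\xi=0$.

*Proof.* It suffices to find, for each pair $(\xi,\eta)$, two words with the same sequence of modes that give opposite signs of $\eta X\xi$. Interpolating their residence times then gives a zero. The same two words serve for all nearby pairs, so compactness of the unit spheres gives $T_0$.

*The case $k=3$.* The dominant exponents of $e^{tA_1}$ on $\wedge^3\mathbb R^6$ are $\mu=\mu_1+\mu_2+\mu_3$ and $\bar\mu$. By Lemma 9, there are words $U,V$ such that
$$\eta Ve^{tA_1}U\xi=\operatorname{Re}(ce^{\mu t})+o(e^{t\operatorname{Re}\mu}),\qquad c\ne0. \tag{13}$$
Since $\mu$ is not real, this takes both signs for $t\ge\tau$.

*The case $k=2$.* Consider first $\omega e^{tA_1}U\xi$. By (12), the exponent $\mu_1+\mu_2$ is absent from its expansion. The leading remaining exponents are $\mu_1+\mu_3$ and its conjugate.

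By Lemma 9, choose $U$ so that $U\xi$ has a nonzero component along $u_1\wedge u_3$. By (12), the function then has the form (13) with $\mu=\mu_1+\mu_3$. Fix two times $t\ge\tau$ at which it has opposite signs.

Since $A_2=\Sigma A_1\Sigma$, the functional $\omega$ is the left eigenvector for the simple dominant exponent $\mu_1+\mu_2$ of mode 2 on $\wedge^2\mathbb R^6$. Choose a word $V$ with $\eta V(\Sigma u_1\wedge\Sigma u_2)\neq0$. Then $e^{-(\mu_1+\mu_2)T}\eta Ve^{TA_2}$ tends to a nonzero multiple of $\omega$. For large $T$, the two words $Ve^{TA_2}e^{tA_1}U$ give opposite signs.

*The case $k=1$.* For $p=3,\dots,6$, let $w_p,\ell_p$ be dominant eigenvectors as in Lemma 1. We may take $\ell_3$ to be a positive combination of $x_2,\dot x_2$, and $\ell_4$ a positive combination of $x_1,\dot x_1$. Define the quadratic form
$$q(\zeta)=(\ell_3\zeta)\,(\ell_4e^{\tau A_3}\zeta).$$

In mode 5, axis 3 is decoupled and stable. At the dominant eigenvalue $\lambda$, the upper $2\times2$ block of $\lambda^2H_5+\lambda I+K$ is singular and has a nonzero off-diagonal entry. Hence $\lambda$ is simple, and $w_5=(v,\lambda v)$ where the first two components of $v$ are nonzero. We may take $w_6$ to be $w_5$ with the signs of its axis-1 components reversed.

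On axis 1, the flow of $A_3$ preserves the open positive quadrant, because $k_1<0$. It follows that $q(w_5)q(w_6)<0$. Taking $U=e^{TA_p}U'$ with $p\in\{5,6\}$, $\ell_pU'\xi\ne0$ and $T$ large, we can therefore give $q(U\xi)$ either sign.

By Lemma 9, applied to the product of two linear polynomials, choose $V$ so that $c_3=\eta Ve^{\tau A_4}w_3$ and $c_4=\eta Vw_4$ are both nonzero. Choose $U$ with $c_3c_4\,q(U\xi)<0$, and consider
$$\eta Ve^{t'A_4}e^{tA_3}U\xi .$$
For $t'=\tau$ and large $t$, it has the sign of $c_3\,\ell_3U\xi$. For $t=\tau$ and large $t'$, it has the sign of $c_4\,\ell_4e^{\tau A_3}U\xi$. These signs are opposite. ∎

*Proof of Proposition 7.* For a word $W$, put
$$L_k(W)=\frac{\log\|\wedge^kW\|}{T(W)},\quad k=1,\dots,4,\qquad L_0=0,$$
with the Euclidean operator norm. Let $\mathcal X\subset\mathbb R^4$ be the set of limits of $(L_1,\dots,L_4)(W_n)$ along sequences with $T(W_n)\to\infty$. It is closed. It is bounded because $\|W^{\pm1}\|\le e^{T(W)\max_p\|A_p\|}$.

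By the choice of $h$, the words $e^{tA_3}$ give a point of $\mathcal X$ with $L_4=-c<0$. Among the points of $\mathcal X$ with $L_4\le-c$, choose one that minimizes $L_1+L_2+L_3$. Call it $L$, and let $W_n$ be a corresponding sequence.

Fix $k\in\{1,2,3\}$. Let $a_n\ge b_n$ be the two largest singular values of $\wedge^kW_n$. Then
$$\wedge^kW_n=a_n\xi_n\eta_n+Z_n,\qquad \|Z_n\|=b_n,\qquad a_nb_n=\|\wedge^{k-1}W_n\|\,\|\wedge^{k+1}W_n\|,$$
where $\xi_n$ is a unit vector and $\eta_n$ is a unit functional.

Lemma 10 gives words $X_n$ of bounded duration, and hence bounded norm, with $\eta_nX_n\xi_n=0$. The term of size $a_n^2$ in $\wedge^k(W_nX_nW_n)$ then vanishes, so
$$\|\wedge^k(W_nX_nW_n)\|\le3\,\|\wedge^kX_n\|\,a_nb_n .$$
A subsequence of the words $W_nX_nW_n$ thus gives a point $L'\in\mathcal X$ with
$$L_k'\le\tfrac12(L_{k-1}+L_{k+1}).$$
Submultiplicativity also gives $L_i'\le L_i$ for $i=1,\dots,4$. Minimality of $L$ now forces $L_k'=L_k$.

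Hence $2L_k\le L_{k-1}+L_{k+1}$ for $k=1,2,3$. The sequence $L_0,\dots,L_4$ is convex, so $L_1\le L_4/4<0$. Therefore $\|W_n\|<1$ for large $n$. Periodic repetition of this word has dwell time $\tau$, and its period map contracts near $(Q_2,0)$. ∎

*Remark 11.* For constant $R_d$, Propositions 3, 5 and 7 also hold when the angular momentum $\pi=H_\sigma\Omega$ is continuous at switches in place of $\Omega$. The linearization is then $\dot x=H_\sigma^{-1}\pi$, $\dot\pi=-Kx-\dot x$. The variable $\tilde x=-K^{-1}(\pi+x)$ satisfies $\dot{\tilde x}=x$ and solves (3). This change of coordinates does not depend on the mode, so the proofs apply unchanged.

## V. Results and Discussion

The table summarizes the analysis.

| Half-turn | Can be a trap under some switching | Can be a trap at every dwell time, in one finite family |
|---|---|---|
| $Q_1$ | Yes, with inertia threshold $\Lambda_1^*$ | No |
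| $Q_2$ | Yes, with inertia threshold $\Lambda_2^*>\Lambda_1^*$ | Yes |
| $Q_3$ | No | No |

Proposition 3 and Remark 4 give a design rule. If no principal moment exceeds $\Lambda$ and
$$k_\Omega^2>\frac{k_R\,\Lambda\,(g_3-g_1)^2}{2(g_2+g_3)},$$
then all half-turns are negligible under every signal. The constant cannot be lowered. This rule concerns only the half-turns and does not by itself give convergence to $Q=I$.

The spread of the weights has a large effect. With the gains $k_R=0.0424$ and $k_\Omega=0.0296$ of [2], the choice $G=\operatorname{diag}(1,2,3)$ gives $\Lambda_1^*\approx0.052$ kg·m². The choice $G=\operatorname{diag}(0.9,1,1.1)$ gives $\Lambda_1^*\approx2.2$ kg·m². The largest moment in the main simulation of [2], about $0.038$ kg·m², is below both.

Proposition 7 is consistent with local dwell-time theory [15]. For large $\tau$, the desired attitude remains locally exponentially stable, and $Q_2$ becomes a second attractor. Trapped solutions have $e_R,e_\Omega\to0$ exponentially. They therefore eventually pass a settling test based only on these errors, such as the one in [2, Prop. 16], while the attitude error tends to 180°.

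The constructions are existence results. Proposition 3(b) bounds neither the number of configurations nor the ratio of their moments, and equality at the threshold is not treated. We do not estimate the period or the basin of a trap, and we do not claim that six configurations is the minimum. The family in Proposition 7 is specially tuned, as Remark 6 requires. For each fixed $\tau$, however, the trap survives small changes of the tensors and residence times, because $\|W_n\|<1$ is an open condition.

## VI. Conclusion

For the known-model geometric controller with distinct weights, we determined which half-turn errors can be made exponentially stable by folding, together with the exact inertia thresholds. A long enough dwell time excludes this at the saddle with one unstable direction. For suitable six-configuration families, no dwell time excludes it at the saddle with two. An almost global theory for this controller must therefore restrict the inertias, gains or weights, or constrain switching by more than a dwell time. The least number of configurations in Proposition 7, and the thresholds under a lower bound on the moments, remain open.

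## Appendix

### A. Proof of Lemma 8

Choose a unit vector $r$ with three nonzero components and $r^TKr<0$. For $0<\alpha\le1$ and $d\ge0$, consider
$$H(\alpha)\ddot x+d\,\dot x+Kx=0,\qquad H(\alpha)=I-(1-\alpha)rr^T. \tag{14}$$
The moments of $H(\alpha)$ are $(\alpha,1,1)$, so it is physically consistent. For $d>0$, a change of time scale turns (14) into (3) with inertia $H(\alpha)/d^2$. This change commutes with $\Sigma$. It therefore suffices to prove (i) and (ii) for (14) with some $d>0$.

For all these parameters, (14) has two positive eigenvalues and four with nonpositive real part. Its unstable projector $\Pi$ is therefore continuous in $(\alpha,d)$, and so is
$$\phi(\alpha,d)=\det\big(\Pi\Sigma|_{\operatorname{ran}\Pi}\big)=\omega(u_1\wedge u_2).$$

*The undamped system.* Let $d=0$ and write $\langle v,v'\rangle=-v^TKv'$. There is a real basis $v_1,v_2,v_3$, orthogonal for this form, with $-Kv_i=\mu_i^2H(\alpha)v_i$. Here $\mu_1\ge\mu_2>0$, and $\mu_3\ne0$ is purely imaginary.

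Normalize $\langle v_1,v_1\rangle=\langle v_2,v_2\rangle=1$, and put $u_i=(v_i,\mu_iv_i)$ and $z_i=\sqrt{2k_3}\,e_3^Tv_i$. We have $z_3\ne0$ because $v_3^TKv_3>0$. The projector is
$$\Pi(x,\dot x)=\tfrac12\sum_{j=1}^2\langle v_j,\ x+\dot x/\mu_j\rangle\,u_j .$$
For $j\le2$ we have $\langle v_j,\Sigma v_i\rangle=\delta_{ij}+z_iz_j$. Hence
$$\Pi\Sigma u_i=\tfrac12\sum_{j=1}^2\Big(1+\frac{\mu_i}{\mu_j}\Big)(\delta_{ij}+z_iz_j)\,u_j,\qquad i=1,2,3, \tag{15}$$
and
$$\phi(\alpha,0)=1+z_1^2+z_2^2-\frac{(\mu_1-\mu_2)^2}{4\mu_1\mu_2}\,z_1^2z_2^2 . \tag{16}$$

*A change of sign.* At $\alpha=1$ we have $z_1=z_2=0$, so $\phi=1$.

As $\alpha\to0$, the matrix $-K^{-1}H(\alpha)$, whose eigenvalues are $\mu_i^{-2}$, tends to $-K^{-1}(I-rr^T)$. This limit annihilates $r$ and preserves the complementary plane $(Kr)^\perp$. On that plane the form $I-rr^T$ is positive definite, and $K$ has signature $(1,1)$. The limit thus has one zero, one positive and one negative eigenvalue.

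Consequently $\mu_1\to\infty$, $\mu_2$ has a finite positive limit, and $v_1,v_2$ converge up to sign. The limit of $v_1$ is parallel to $r$, so $z_1^2$ has a positive limit.

The limit $v$ of $v_2$ satisfies $v-r(r^Tv)=-cKv$ with $c>0$. If $e_3^Tv=0$, the third component of this equation gives $r^Tv=0$. Then $v$ is an eigenvector of $K$, and so lies on a coordinate axis. This contradicts $r^Tv=0$, since no component of $r$ vanishes. So $z_2^2$ also has a positive limit, and (16) tends to $-\infty$. Fix $\alpha_0\in(0,1)$ with $\phi(\alpha_0,0)<0$.

*Nondegeneracy.* At any zero of $\phi(\cdot,0)$, (16) gives $\mu_1>\mu_2$ and $z_1z_2\ne0$. By (15), $\Pi\Sigma u_1\neq0$. The real and imaginary parts of $\Pi\Sigma u_3$ have coordinates that are nonzero multiples of $(z_1,z_2)$ and $(z_1/\mu_1,z_2/\mu_2)$. These are linearly independent, so $\omega(u_1\wedge u_3)\ne0$. The six eigenvalues $\pm\mu_1,\pm\mu_2,\pm\mu_3$ are distinct.

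*Restoring the damping.* For each small $d>0$, the function $\phi(\cdot,d)$ has a zero $\alpha_d\in[\alpha_0,1]$. Along a subsequence $d\to0$, these zeros converge to a zero of $\phi(\cdot,0)$. Simple eigenvalues and their eigenvectors vary continuously. Together with Lemma 1, this shows that (i) and $\omega(u_1\wedge u_3)\neq0$ hold at $(\alpha_d,d)$ for some small $d>0$. Take $H_1=H(\alpha_d)/d^2$. ∎

### B. Proof of Lemma 9

Let $\mathfrak g$ be the Lie algebra generated by $A_1,\dots,A_6$. In the coordinates (5),
$$A_p=\begin{bmatrix}-K&K\\-K&K-H_p^{-1}\end{bmatrix}.$$
The Lie algebra $\mathfrak h=\{S:\operatorname{diag}(0,S)\in\mathfrak g\}$ therefore contains every difference $H_p^{-1}-H_q^{-1}$. Write $E_{ij}=e_ie_j^T$.

Modes 3 and 4 give $E_{22}+E_{33}\in\mathfrak h$, and modes 5 and 6 give $E_{12}+E_{21}\in\mathfrak h$. Taking brackets, $\mathfrak h$ contains $E_{12}$, $E_{21}$ and $E_{11}-E_{22}$.

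We have $H_1\ne H_2$, since otherwise $\Sigma$ would commute with $\Pi$, contradicting (12). Modes 1 and 2 thus give
$$a(E_{13}+E_{31})+b(E_{23}+E_{32})\in\mathfrak h,\qquad (a,b)\ne(0,0).$$
Bracketing with $E_{11}-E_{22}$ separates this element into $aE_{13}+bE_{32}$ and $aE_{31}+bE_{23}$. The bracket of $E_{12}$ with the latter is $bE_{13}-aE_{32}$. Hence $E_{13},E_{32}\in\mathfrak h$. Together with $E_{21}$ they generate $\mathfrak{sl}_3$, and adding $E_{22}+E_{33}$ gives $\mathfrak h=\mathfrak{gl}_3$.

Brackets with $\operatorname{diag}(0,I)$ now isolate the two off-diagonal blocks of $A_p$. These blocks are invertible, so further brackets with $\operatorname{diag}(0,S)$ give arbitrary off-diagonal blocks. Those generate $\mathfrak{sl}_6$. Since $\operatorname{diag}(0,I)$ has nonzero trace, $\mathfrak g=\mathfrak{gl}_6$.

Suppose a polynomial vanishes on all words. For each sequence of modes, its value is analytic in the residence times, so it vanishes for all real times. The products with real times form the connected Lie group with Lie algebra $\mathfrak g$ [16], namely $GL_6^+(\mathbb R)$. This set is open, so the polynomial is zero.

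Finally, $GL_6(\mathbb R)$ acts irreducibly on $\wedge^k\mathbb R^6$. Hence $W\mapsto\eta W\xi$ is a nonzero polynomial, which gives the second assertion. ∎
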